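\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{{\mathbb R}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\QED}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newtheorem{Theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Coro}{Corollary}
\newtheorem{Remark}{Remark}

\begin{document}

\title{Sharp $L_1$-adaptive linear programming estimator for periodic frontiers with unknown smoothness and unknown boundary decay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate a periodic frontier of $d$ variables, with H\"older smoothness $\beta>0$, from $N$ independent points lying under it. The mass within distance $t$ of the frontier is only assumed to be at least $ct^a$ per unit volume of the covariate, where $a\geq1$. If the parameters are known, the $L_1$ rate $N^{-\beta/(a\beta+d)}$ is attainable. We show that not knowing them costs exactly a logarithm, and we find the exact constant. A linear programming estimator without tuning parameters has risk at most $(C^*+o(1))(\log N/N)^{\beta/(a\beta+d)}$ on every class, where $C^*$ is given by an extremal problem for nonnegative H\"older functions. Under a nondegeneracy condition, any estimator that improves on $C^*$ for one class loses a power of $N$ on another.
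\end{abstract}

\section{Introduction}

Suppose that $N$ independent points are drawn from a distribution carried by
$S=\{(x,y):x\in[0,1)^d,\ 0\leq y\leq f(x)\}$.
Recovering $S$ means estimating its frontier $f$, and the $L_1$ error is the volume of the misclassified region. Two numbers govern the accuracy. One is the H\"older smoothness $\beta$ of $f$. The other is a decay exponent $a$, such that a layer of thickness $t$ under the frontier has mass at least of order $t^a$. When both are known, the classical $L_1$ rate is $N^{-\beta/(a\beta+d)}$. We refer to {\sc Korostelev} \& {\sc Tsybakov}~\cite{KT} for uniform distributions, where $a=1$, and to {\sc H\"ardle} {\it et al.}~\cite{HPT} for decaying densities in the plane. The usual estimators rely on cell maxima ({\sc Geffroy}~\cite{Geffroy}), on kernel smoothing of these maxima ({\sc Girard} \& {\sc Jacob}~\cite{GJ}), or on polynomials covering the data ({\sc Hall} {\it et al.}~\cite{HPS}, {\sc Selk} {\it et al.}~\cite{STM}).

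{\sc Bouchard} {\it et al.}~\cite{BGIN} used linear programming to find the combination of kernels that covers the sample with the least area. For uniform points in the plane, versions of this estimator have almost sure $L_1$ error $O((\log N/N)^{\beta/(\beta+1)})$. This was shown by {\sc Girard} {\it et al.}~\cite{GIN} for $\beta\leq1$, and by {\sc Nazin} \& {\sc Girard}~\cite{NG} for periodic frontiers with $1<\beta\leq2$. These programs depend on $\beta$ and on the H\"older constant, and \cite{NG} ends by raising the question of adaptation.

The closest adaptive result is that of {\sc Jirak} {\it et al.}~\cite{JMR}. In univariate regression with one-sided errors, they adapt to $a$ and $\beta$ with no loss in the integrated rate. They assume an asymptotic expansion of the error tail, whose parameters they estimate. Related work on supports assumes two-sided bounds on the decay of the density ({\sc Singh} {\it et al.}~\cite{SSN}) or smoothness of the density ({\sc Patschkowski} \& {\sc Rohde}~\cite{PR}). Yet for known parameters a lower bound on the mass near the frontier is all that is needed.

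This paper solves the $L_1$ adaptation problem under that lower bound alone, for periodic frontiers and all $d\geq1$, $\beta>0$, $a\geq1$. The answer differs from that of \cite{JMR}. The adaptive risk is asymptotically
$$
C^*\left(\frac{\log N}{N}\right)^{\beta/(a\beta+d)},
$$
with the constant given in (\ref{psi}) below. One estimator achieves this bound on all the classes, in expectation and almost surely. It is a covering of least area, in which the linear program selects the kernel as well as the bandwidth. Conversely, under the nondegeneracy condition (\ref{nondeg}), a smaller constant on one class forces a polynomial loss on another. The logarithm is needed even if $(a,\beta)$ is known to lie in an arbitrarily small open set. Thus the logarithmic factor of \cite{GIN,NG} cannot be removed, even for uniform points, by a method that adapts to all decay exponents and smoothness indices.

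Several ingredients are borrowed. Aggregating preliminary fits by a linear program with covering constraints was proposed for prediction intervals by {\sc Fan} {\it et al.}~\cite{FGM}. Exact constants arising from optimal recovery go back to {\sc Korostelev}~\cite{Kor} and {\sc Donoho}~\cite{Don} for the uniform norm, and to {\sc Lepski} \& {\sc Spokoiny}~\cite{LS} for pointwise adaptation, in Gaussian models. {\sc Korostelev} {\it et al.}~\cite{KST} found an exact constant for monotone frontiers in the Hausdorff metric. One of our two lower bounds matches moments of Poisson mixtures, as {\sc Wu} \& {\sc Yang}~\cite{WY} did for the support size of a discrete law.

Section~\ref{secest} constructs the estimator. Section~\ref{secprel} introduces the classes and three lemmas, and Section~\ref{secmain} states the theorems. All proofs are collected in the Appendix.

\section{Problem statement and boundary estimator}\label{secest}

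Let $\T=[0,1)^d$. Functions on $\T$ are identified with functions on $\R^d$ that are $1$-periodic in each variable. We observe the first $N$ terms of a sequence of independent pairs $(X_i,Y_i)$ with common law $P$ carried by $S$, and we continue the sample periodically in $x$. Put $C_f\triangleq\int_\T f$ and
$$
\ell\triangleq\lceil\log_2N\rceil,\qquad N_2\triangleq\lceil N/\ell\rceil,\qquad N_1\triangleq N-N_2,
$$
$$
\cN\triangleq\{i2^j:\ 1\leq i\leq\ell,\ 0\leq j\leq\ell\}.
$$
For $z\in[\ell,N]$, the largest element of $\cN$ not exceeding $z$ is at least $(1-2/\ell)z$.

The first $N_1$ observations provide pilot estimates. They are indexed by the triples of integers $\lambda=(n,k,\rho)$ such that
$$
n\in\cN,\qquad 0\leq k\leq\ell,\qquad 1\leq\rho\leq\ell,\qquad 2\rho+1\leq n\leq N^{1/d}.
$$
Divide $\T$ into $n^d$ cubic cells of side $1/n$. For a cell $I$, let $W_I$ be the concentric cube of side $(2\rho+1)/n$. Let $p_I$ solve the following linear program over the polynomials of degree at most $k$:
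\begin{equation}\label{LP1}
\min_p\int_{W_I}p\quad\mbox{subject to}\quad p(X_i)\geq Y_i\ \mbox{ for all } i\leq N_1 \mbox{ with } X_i\in W_I.
\end{equation}
Lower this polynomial until it touches a point above $I$:
\begin{equation}\label{pilot}
q_I(x)\triangleq p_I(x)+\max_{i\leq N_1:\,X_i\in I}\{Y_i-p_I(X_i)\}.
\end{equation}
The pilot $\widetilde f_\lambda$ equals $q_I$ on $I$. By default it equals $0$ on $I$ if (\ref{LP1}) has no solution, if $I$ contains no point, or if $\sup_I|q_I|>\ell$.

The final estimator is chosen among the functions
\begin{equation}\label{family}
g_\alpha(x)=\alpha_0+\sum_{\lambda=(n,k,\rho)}\ \sum_{m\in\mathbb Z^d,\ |m|_\infty\leq\ell}\alpha_{\lambda,m}\,\widetilde f_\lambda(x+m/n).
\end{equation}
Each pilot is thus smoothed by a discrete kernel whose weights are free. There are $D=O(\ell^{d+4})$ coefficients. They are computed from the last $N_2$ observations by the linear program
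\begin{eqnarray}
J_P^*&\triangleq&\min_\alpha\Big(\alpha_0+\sum_{\lambda,m}\alpha_{\lambda,m}\int_\T\widetilde f_\lambda\Big)\label{LP2}\\
\mbox{subject to}&&g_\alpha(X_i)\geq Y_i,\qquad N_1<i\leq N,\label{cover}\\
&&|\alpha_0|+\sum_{\lambda,m}|\alpha_{\lambda,m}|\leq\ell.\label{l1}
\end{eqnarray}
The LP-estimator is $\widehat f_N\triangleq g_\alpha$ for a solution $\alpha$, and $\widehat f_N\triangleq0$ if the program is infeasible. Ties are broken by any measurable rule. By periodicity, $J_P^*=\int_\T\widehat f_N$.

\begin{Remark}\rm
The construction uses only the data, $N$ and $d$. For fixed $d$, it solves $O(N\ell^4)$ linear programs, each with a number of variables bounded by a power of $\log N$.
\end{Remark}

\section{Basic assumptions and preliminary results}\label{secprel}

For $\beta>0$, put $r=\lceil\beta\rceil-1$, $\beta_1=\min(\beta,1)$ and, for $g\in C^r(\R^d)$,
$$
[g]_\beta\triangleq\sup_{x\neq z}\frac{\|\nabla^rg(x)-\nabla^rg(z)\|}{|x-z|^{\beta-r}}.
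$$
Here $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the operator norm of $r$-linear forms. The volume of a set $B$ is written $|B|$.

Let $\theta=(a,\beta,L,c,M)$, where $a\geq1$, $\beta,L,c>0$ and $M>1$. The class $\cP(\theta)$ consists of the laws $P$ for which some function $f$ satisfies:
\begin{itemize}
\item[A1.] $f$ is periodic, $[f]_\beta\leq L$, $0\leq f\leq M$, and $0\leq Y\leq f(X)$ a.s.
\item[A2.] $P\{X\in B,\ Y>f(X)-t\}\geq c\,|B|\,t^a$ for all Borel $B\subset\T$ and $0<t\leq1/M$.
\end{itemize}
Being continuous, $f$ is determined by $P$. No density is required. The uniform model of \cite{NG} satisfies A2 with $a=1$, $c=1/C_f$ and $M$ large enough.

The exact constant involves the extremal problem
\begin{equation}\label{kappa}
\kappa=\kappa(a,\beta)\triangleq\inf\Big\{\int_{\R^d}\varphi^a:\ \varphi\geq0 \mbox{ has compact support},\ \varphi(0)=1,\ [\varphi]_\beta\leq1\Big\}.
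\end{equation}
We shall see that $0<\kappa<\infty$. Define
\begin{equation}\label{psi}
\psi_N=\psi_N(\theta)\triangleq\left(\frac{d}{a\beta+d}\cdot\frac{L^{d/\beta}}{c\,\kappa(a,\beta)}\cdot\frac{\log N}{N}\right)^{\frac{\beta}{a\beta+d}}.
\end{equation}
The associated bandwidth $h_N\triangleq(\psi_N/L)^{1/\beta}$ satisfies
\begin{equation}\label{balance}
Nc\kappa\,\psi_N^a\,h_N^d=\frac{d}{a\beta+d}\log N\sim\log h_N^{-d}.
\end{equation}

\begin{Remark}\label{remexplicit}\rm
If $\beta\leq1$, every function allowed in (\ref{kappa}) dominates $(1-|x|^\beta)_+$, which is itself allowed. Hence, with $v_d$ the volume of the unit ball,
$$
\kappa(a,\beta)=v_d\,\frac{\Gamma(a+1)\,\Gamma(1+d/\beta)}{\Gamma(a+1+d/\beta)}.
$$
If $d=1$ and $\beta=2$, one may assume $\varphi\leq1$ (Lemma~\ref{lemw}), and then $|\varphi'|^2\leq2\min(\varphi,1-\varphi)$. Equality holds for a quadratic spline, so that
$\kappa(a,2)=2\int_0^1y^a(2\min(y,1-y))^{-1/2}dy$. For uniform points in the plane this gives
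$$
\psi_N=\Big(\frac{L\,C_f\log N}{2N}\Big)^{1/2}\ \mbox{ if }\beta=1,\qquad
\psi_N=\Big(\frac{\sqrt L\,C_f\log N}{6N}\Big)^{2/3}\ \mbox{ if }\beta=2.
$$
\end{Remark}

The first lemma provides a discrete kernel which is dual to (\ref{kappa}).

\begin{lemma}\label{lemw}
One has $0<\kappa<\infty$, and the constraint $\varphi\leq1$ may be added in (\ref{kappa}). For each $\eps>0$ there are integers $R,\rho_0$ and a number $A\geq1$ with the following property. For each integer $\rho\geq\rho_0$ there are weights $w_m$, indexed by $\mathcal M=\{m\in\mathbb Z^d:|m|_\infty\leq R\rho\}$, and numbers $b_1,b_2\geq0$, such that $\sum w_m=1$, $\sum|w_m|\leq A$, $b_1+b_2\leq1+\eps$, and
\begin{eqnarray}
g(0)-\sum_m w_m\,g(m/\rho)&\leq&b_1[g]_\beta\qquad\mbox{whenever }[g]_\beta<\infty,\label{wbias}\\
\sum_m w_mv_m&\leq&b_2\Big(\frac1{\kappa\rho^d}\sum_mv_m^a\Big)^{1/a}\qquad\mbox{whenever all }v_m\geq0.\label{wgap}
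\end{eqnarray}
\end{lemma}

The other two lemmas concern the gaps
$$
Z(B)\triangleq\min\{f(X_i)-Y_i:\ i\leq N_1,\ X_i\in B\},\qquad\min\emptyset=\infty.
$$
For large $\rho$, a pilot is close to the frontier lowered on each cell by the gap of that cell.

\begin{lemma}\label{lempilot}
There are an integer $s_0$ and a constant $C_0$, depending only on $d$ and $\beta$, such that the following holds under A1. Let $\lambda=(n,r,\rho)$ and $h=\rho/n$. Divide $W_I$ into $s_0^d$ equal cubes and let $\zeta_I$ be the largest of their gaps. If $\zeta_I$ and $Z(I)$ are finite, then (\ref{LP1}) is solvable and
$$
\sup_{I}|q_I-f+Z(I)|\leq C_0\,\rho^{-\beta_1}(Lh^\beta+\zeta_I).
$$
\end{lemma}

\begin{lemma}\label{lemgap}
Assume A1 and A2. Let $B_1,\dots,B_G\subset\T$ be disjoint Borel sets, and let $Z'$ denote gaps computed from the first $N'$ observations. Put $\xi_j=N'c|B_j|\min\{Z'(B_j),1/M\}^a$. Then $\Pr\{\xi_j\geq t\}\leq e^{-t}$ for $t\geq0$, and for every integer $t\geq0$,
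$$
\Pr\{\xi_1+\dots+\xi_G\geq t+G\}\leq(t+1)^Ge^{-t}.
$$
\end{lemma}

\begin{Remark}\label{remknown}\rm
Take $\lambda=(n,r,1)$ with $n\asymp N^{1/(a\beta+d)}$. By Lemma~\ref{lemgap}, $Z(I)$ and $\zeta_I$ exceed $1/M$ with probability at most $C\exp(-N/(Cn^d))$, and their truncations at $1/M$ have mean $O((n^d/N)^{1/a})$. By Lemma~\ref{lempilot}, the $L_1$ risk of $\widetilde f_\lambda$ is $O(N^{-\beta/(a\beta+d)})$ on $\cP(\theta)$. So no logarithm appears when $a$ and $\beta$ are known.
\end{Remark}

\section{Main results}\label{secmain}

The maximal risk of an estimator $\check f_N$ over a class $\cP$ is
$$
\cR_N(\check f_N,\cP)\triangleq\sup_{P\in\cP}E_P\|\check f_N-f\|_1 .
$$

\begin{Theo}\label{Th1}
Let $d\geq1$. For every $\theta=(a,\beta,L,c,M)$ with $a\geq1$, $\beta,L,c>0$, $M>1$ and $\cP(\theta)\neq\emptyset$, the LP-estimator (\ref{family})--(\ref{l1}) satisfies
$$
\limsup_{N\to\infty}\frac{\cR_N(\widehat f_N,\cP(\theta))}{\psi_N(\theta)}\leq1 .
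$$
Moreover, for every $P\in\cP(\theta)$,
$$
\limsup_{N\to\infty}\frac{\|\widehat f_N-f\|_1}{\psi_N(\theta)}\leq1\qquad\mbox{a.s.}
$$
\end{Theo}

For the converse we assume
\begin{equation}\label{nondeg}
M>\max\{ca,\ 1/(ca)\}.
\end{equation}
This only asks that $M$, which does not enter $\psi_N$, be large enough. For $a'>a$, let $\cP_0(a')$ be the set of laws with a \emph{constant} frontier that satisfy A1 and A2 with exponent $a'$ and the same $c$ and $M$. It is contained in $\cP(a',\beta',L',c,M)$ for all $\beta',L'>0$. Put
$$
\Delta(a')\triangleq\liminf_{N\to\infty}\ \inf_{\check f_N}\ \frac{\cR_N(\check f_N,\cP(\theta))+\cR_N(\check f_N,\cP_0(a'))}{\psi_N(\theta)},
$$
where the infimum is over all estimators.

\begin{Theo}\label{Th2}
Let $\theta$ satisfy (\ref{nondeg}). Then
\begin{itemize}
\item[(i)] $\Delta(a')\to1$ as $a'\uparrow a+d/\beta$;
\item[(ii)] $\Delta(a')>0$ for every $a'>a$.
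\end{itemize}
If $a=1$, statement (i) remains true when $\cP(\theta)$ is restricted to laws that are uniform on $S$.
\end{Theo}

Together, the theorems show that $\psi_N$ is the exact adaptive risk.

\begin{Coro}\label{Cor}
Let $\theta$ satisfy (\ref{nondeg}). Then $\cR_N(\widehat f_N,\cP(\theta))\sim\psi_N(\theta)$. If a sequence of estimators satisfies
\begin{equation}\label{better}
\liminf_{N\to\infty}\frac{\cR_N(\check f_N,\cP(\theta))}{\psi_N(\theta)}<1,
\end{equation}
then there are $\theta'=(a',\beta',L,c,M)$ and $\tau>0$ such that
$$
\limsup_{N\to\infty}\frac{\cR_N(\check f_N,\cP(\theta'))}{N^{\tau}\,\psi_N(\theta')}=\infty .
$$
If the lower limit in (\ref{better}) is zero, $\theta'$ can be taken arbitrarily close to $\theta$.
\end{Coro}

\begin{Remark}\rm
Relation (\ref{balance}) explains the constant. The lightest spike of height $\psi_N$ that can stand on a flat frontier holds about $\log h_N^{-d}$ points on average. Among nearly $h_N^{-d}$ slightly lower spikes, many hold a single point. Such isolated points could equally well come from a thin layer under a higher, constant frontier. An adaptive estimator has to include that layer, and so it errs by the height of the spikes on almost all of $\T$.
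\end{Remark}

\section{Conclusions}

The principle of covering the points with the least area, developed in \cite{BGIN,GIN,NG}, leads to a sharply adaptive estimator once it is applied to a small held-out sample. The same program serves every smoothness and every decay exponent $a\geq1$, and neither is estimated. The logarithm in its risk is the price of the unknown decay; Theorem~\ref{Th2} does not claim that it is needed when $a$ is known.

Some questions remain. Periodicity is used to compute the area of (\ref{family}), and we have not treated other frontiers, nor exponents $a<1$. If the parameters are confined to a small open set, our results give the exact adaptive rate, but only bounds on the constant.

\section{Appendix}

Theorem~\ref{Th1} follows from an upper bound on the area of $\widehat f_N$ (Subsection~\ref{subUB}) and a bound on the part of $S$ that it misses (Subsection~\ref{subLB}). Theorem~\ref{Th2} is proved in Subsection~\ref{subTh2}. The letter $C$ denotes constants that do not depend on $N$ or $P$.

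\subsection{Proof of preliminary results}

\noindent\textbf{Proof of Lemma~\ref{lemw}.}
1. Rescaling a smooth bump shows that $\kappa<\infty$. If $[g]_\beta\leq1$ and $Q$ is a unit cube, Taylor's formula and the equivalence of norms on polynomials give
\begin{equation}\label{local}
\max_{j\leq r}\ \sup_Q\|\nabla^jg\|\leq C\Big(1+\int_Q|g|\Big).
\end{equation}
Hence every $\varphi$ allowed in (\ref{kappa}) with $\int\varphi^a\leq1$ exceeds $1/2$ on a fixed ball, and $\kappa>0$.

Let $g\geq0$ be nonzero and compactly supported, with $[g]_\beta<\infty$ and with maximum $s$ attained at $x_0$. The function $s^{-1}g(x_0+(s/[g]_\beta)^{1/\beta}x)$ is allowed in (\ref{kappa}) and is at most $1$. Computing the integral of its $a$-th power gives
\begin{equation}\label{scale}
\kappa\leq s^{-a-d/\beta}\,[g]_\beta^{d/\beta}\int g^a .
\end{equation}
If $g$ is itself allowed, the right side is at most $\int g^a$. So the constraint $\varphi\leq1$ does not change $\kappa$.

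\medskip\noindent
2. Let $B=[-R,R]^d$. Suppose that $g\in C^r(B)$ is nonnegative, has seminorm at most $1$ on $B$, and satisfies $\int_Bg^a\leq\kappa$. By (\ref{local}), its derivatives of order at most $r$ are bounded independently of $R$. Fix a smooth $\chi$ supported in $(-1,1)^d$ with $0\leq\chi\leq1=\chi(0)$. Let $g_R=\chi(\cdot/R)g$, extended by zero.

By Leibniz's rule, $\nabla^rg_R$ equals $\chi(\cdot/R)\nabla^rg$ plus terms whose suprema and Lipschitz constants are $O(1/R)$. The H\"older constant of $\chi(\cdot/R)$ with exponent $\beta-r$ is $O(R^{r-\beta})$. Therefore $[g_R]_\beta\leq1+CR^{r-\beta}$, and (\ref{scale}) yields
$$
g(0)^{a+d/\beta}\leq(1+CR^{r-\beta})^{d/\beta}.
$$
We fix $R$ so large that this implies $g(0)<1+\eps$.

\medskip\noindent
3. Consider the convex subsets of $\R^{\mathcal M}$
$$
U=\{(g(m/\rho))_m:\ [g]_\beta\leq1\},\qquad V=\Big\{v\geq0:\ \sum_mv_m^a\leq\kappa\rho^d\Big\}.
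$$
We claim that $v_0\leq1+\eps$ on $U\cap V$ for all large $\rho$. Otherwise there are counterexamples $g_\rho$ along a sequence $\rho\to\infty$. On $B$, each $g_\rho$ differs by at most $CR^\beta$ from its Taylor polynomial of degree $r$ at $0$. So the Riemann sums $\rho^{-d}\sum_m|p(m/\rho)|$ of these polynomials $p$ are bounded. Such sums converge to $\int_B|p|$ uniformly on the unit sphere of the space of polynomials, so the coefficients are bounded too. By the Arzel\`a--Ascoli theorem, a subsequence of $g_\rho$ converges in $C^r(B)$. Its limit satisfies the conditions of step~2 and has $g(0)\geq1+\eps$, a contradiction.

\medskip\noindent
4. Write $\sigma_U(w)=\sup_{v\in U}\langle w,v\rangle$. If the interiors of two convex sets meet, then
$$
\sigma_{U\cap V}(e)=\min_w\{\sigma_U(e-w)+\sigma_V(w)\}
$$
(\cite{Rock}, Corollary~16.4.1). This applies here, because smooth interpolation shows that $U$ is a neighbourhood of $0$. Let $e$ be the coordinate vector of $m=0$, let $w$ be a minimizer, and put $b_1=\sigma_U(e-w)$, $b_2=\sigma_V(w)$. These numbers are nonnegative, and $b_1+b_2\leq1+\eps$ by step~3. Inequalities (\ref{wbias}) and (\ref{wgap}) follow by homogeneity.

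Since $U$ contains all constant vectors and $b_1<\infty$, we have $\sum w_m=1$. Taking $v_m=\mathbf 1\{w_m>0\}$ in (\ref{wgap}) gives
$$
\sum_m|w_m|\leq2\sum_m(w_m)_+\leq2(1+\eps)\big((2R+1)^d/\kappa\big)^{1/a}\triangleq A,
$$
which does not depend on $\rho$. \QED

\noindent\textbf{Proof of Lemma~\ref{lempilot}.}
Let $f_I$ be the Taylor polynomial of $f$ of degree $r$ at the centre of $I$. Then $|f-f_I|\leq CLh^\beta$ on $W_I$ and $|f-f_I|\leq CLh^\beta\rho^{-\beta}$ on $I$. Put $b=CLh^\beta+\zeta_I$, so that $f_I+b$ is feasible in (\ref{LP1}).

Let $p$ be a feasible polynomial whose integral does not exceed that of $f_I+b$. Put $u=p-f_I$, and let $\|u\|$ be the mean of $|u|$ over $W_I$. The mean of $u$ is at most $b$. Each of the $s_0^d$ cubes contains a sample point at which $u(X_i)\geq Y_i-f_I(X_i)\geq-b$.

By equivalence of norms, $|\nabla u|\leq C\|u\|/h$ on $W_I$. Choose $s_0$ so that the oscillation of $u$ on each small cube is at most $\|u\|/4$. Then $u\geq-b-\|u\|/4$ on $W_I$. Since $|u|=u+2u_-$, we obtain $\|u\|\leq3b+\|u\|/2$, that is, $\|u\|\leq6b$. These polynomials $p$ therefore form a nonempty compact set, and (\ref{LP1}) is solvable.

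It also follows that the oscillation of $f-p_I$ on $I$ is at most $Cb\rho^{-\beta_1}$. The lemma is now a consequence of the identity
$$
q_I(x)-f(x)=\max_{i\leq N_1:\,X_i\in I}\big\{Y_i-f(X_i)+(f-p_I)(X_i)-(f-p_I)(x)\big\}.
$$
\QED

\noindent\textbf{Proof of Lemma~\ref{lemgap}.}
Let $t_j\geq0$ and $z_j=(t_j/(N'c|B_j|))^{1/a}$. The event $\{\xi_j\geq t_j\mbox{ for all }j\}$ is empty if some $z_j>1/M$. Otherwise it requires the sample to avoid the disjoint sets $\{x\in B_j,\ y>f(x)-z_j\}$, whose masses are at least $t_j/N'$ by A2. Its probability is thus at most $\exp(-\sum t_j)$.

If $\sum\xi_j\geq t+G$, there are integers $0\leq t_j\leq\xi_j$ with sum $t$. There are at most $(t+1)^G$ such vectors. \QED

\subsection{Upper bound for the area $J_P^*$}\label{subUB}

\begin{lemma}\label{lemUB}
Under the assumptions of Theorem~\ref{Th1},
$$
\limsup_{N\to\infty}\ \sup_{P\in\cP(\theta)}\frac{E_P(J_P^*-C_f)_+}{\psi_N}\leq1,
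$$
and $\limsup_N(J_P^*-C_f)/\psi_N\leq1$ a.s.\ for each $P\in\cP(\theta)$.
\end{lemma}

\noindent\textbf{Proof.}
Fix $\eps\in(0,1)$ and take $R,A,\rho_0$ from Lemma~\ref{lemw}. Let $\rho\geq\rho_0$ be a fixed integer, specified in step~2. Let $n$ and $N'$ be the largest elements of $\cN$ not exceeding $\rho/h_N$ and $N_1$ respectively. Put $h=\rho/n$. Then $h\sim h_N$ and $N'\sim N$, so that by (\ref{balance})
\begin{equation}\label{balance2}
Lh^\beta\sim\psi_N,\qquad N'c\kappa h^d\psi_N^a\sim d\log n .
\end{equation}
Below, $N$ exceeds a threshold that does not depend on $P$. In particular, $\lambda=(n,r,\rho)$ is an allowed index, $R\rho\leq\ell$ and $2R\rho+1\leq n$.

\medskip\noindent
1. \emph{The gaps.} The numbers $\zeta_I$ involve at most $N$ cubes, each of volume at least $(h/s_0)^d$. By Lemma~\ref{lemgap} and (\ref{balance}), there is a constant $C_1$, independent of $\rho$, such that
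$$
\Pr\{\max_I\zeta_I>C_1\psi_N\}\leq N^{-2}.
$$
Let $Z'\geq Z$ be the gaps of the first $N'$ observations, and put
$$
\Xi\triangleq\max_I\sum_{m\in\mathcal M}N'cn^{-d}\min\{Z'(I+m/n),1/M\}^a .
$$
The size of $\mathcal M$ is fixed and there are $n^d\leq N$ cells. Lemma~\ref{lemgap} therefore gives
\begin{equation}\label{Xitail}
\Pr\{\Xi>(1+\eps)d\log n\}\leq n^{-\eps d/2},\qquad\Pr\{\Xi>4\log N\}\leq N^{-2}.
\end{equation}
Let $\Omega_N=\{\max_I\zeta_I\leq C_1\psi_N,\ \Xi\leq4\log N\}$, so that $\Pr(\Omega_N^c)\leq2N^{-2}$.

\medskip\noindent
2. \emph{A feasible function.} On $\Omega_N$, all the $Z'(I)$ are $O(\psi_N)$, and the truncation at $1/M$ is inactive. Choose $\rho$ such that $C_0(2+C_1)\rho^{-\beta_1}\leq\eps/A$. By Lemma~\ref{lempilot}, the default value of the pilot is not used, and
\begin{equation}\label{pilotclose}
|\widetilde f_\lambda-f+Z(I)|\leq\eps\psi_N/A\qquad\mbox{on each cell } I.
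\end{equation}
Put $g(x)=\sum_mw_m\widetilde f_\lambda(x+m/n)$. For $x\in I$, apply (\ref{wbias}) to $f(x+h\,\cdot)$, and then use (\ref{pilotclose}) and (\ref{wgap}):
\begin{eqnarray*}
f(x)-g(x)&\leq&b_1Lh^\beta+\sum_mw_m\,(f-\widetilde f_\lambda)(x+m/n)\\
&\leq&b_1Lh^\beta+\sum_mw_m\,Z(I+m/n)+\eps\psi_N\\
&\leq&b_1Lh^\beta+b_2\Big(\frac{\Xi}{N'c\kappa h^d}\Big)^{1/a}+\eps\psi_N\ \triangleq\ t .
\end{eqnarray*}
The function $g+t$ has the form (\ref{family}). It dominates $f$, so it satisfies (\ref{cover}). It satisfies (\ref{l1}) because $t+A\leq\ell$.

By periodicity, $\sum w_m=1$ and (\ref{pilotclose}), we have $\int g=\int\widetilde f_\lambda\leq C_f+\eps\psi_N$. With (\ref{balance2}), this shows that on $\Omega_N$
\begin{equation}\label{areabound}
\frac{J_P^*-C_f}{\psi_N}\leq(1+o(1))(1+\eps)\max\Big\{1,\frac{\Xi}{d\log n}\Big\}+2\eps,
\end{equation}
where $o(1)$ is deterministic.

\medskip\noindent
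3. \emph{Conclusion.} The right side of (\ref{areabound}) is bounded on $\Omega_N$. It is at most $1+6\eps$ when $\Xi\leq(1+\eps)d\log n$. Outside $\Omega_N$ we use $J_P^*\leq M$, which holds because the constant $M$ is feasible. Since $N^{-2}=o(\psi_N)$ and $\eps$ is arbitrary, the first claim follows from (\ref{Xitail}).

The event $\{\Xi>(1+\eps)d\log n\}$ depends on $N$ only through the pair $(n,N')$. For each value of $\ell$ there are $O(\ell^4)$ such pairs. By (\ref{Xitail}), each of the corresponding events has probability at most $2^{-\eps'\ell}$ for some $\eps'>0$. The Borel--Cantelli lemma, applied to these events and to the $\Omega_N^c$, gives the second claim. \QED

\subsection{Lower bound for the estimate $\widehat f_N$}\label{subLB}

\begin{lemma}\label{lemLB}
Under the assumptions of Theorem~\ref{Th1}, for all large $N$ and all $P\in\cP(\theta)$, with probability at least $1-N^{-2}$,
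$$
\int_\T(f-\widehat f_N)_+\leq C\,\ell^{d+8}N^{-1/a}.
$$
\end{lemma}

\noindent\textbf{Proof.}
Condition on the first $N_1$ observations. Let $\mathcal G$ be the set of functions $g_\alpha+D\ell/N$, where $\alpha$ satisfies (\ref{l1}) and has coordinates in $N^{-1}\mathbb Z$. It has at most $(2\ell N+1)^D$ elements. The pilots are bounded by $\ell$. Rounding the coefficients of $\widehat f_N$ towards zero thus gives $\bar g\in\mathcal G$ with
$$
-\ell^2\leq\widehat f_N\leq\bar g\leq\widehat f_N+2D\ell/N .
$$
In particular, $\bar g$ covers the last $N_2$ points. A fixed function $g$ with $P\{Y>g(X)\}>\pi$ covers them with probability at most $e^{-N_2\pi}$. By a union bound, with probability at least $1-N^{-2}$,
$$
P\{Y>\bar g(X)\}\leq\pi\triangleq\frac{D\log(2\ell N+1)+2\log N}{N_2}=O\Big(\frac{\ell^{d+6}}{N}\Big).
$$
Put $t(x)=\min\{(f-\bar g)_+(x),1/M\}$. Approximate $t$ from below by simple functions and apply A2 on their level sets. Together with Jensen's inequality, this gives
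$$
c\Big(\int_\T t\Big)^a\leq c\int_\T t^a\leq P\{Y>f(X)-t(X)\}\leq\pi .
$$
Finally $(f-\bar g)_+\leq M(M+\ell^2)\,t$, and therefore
$$
\int_\T(f-\widehat f_N)_+\leq M(M+\ell^2)(\pi/c)^{1/a}+2D\ell/N .
$$
\QED

\subsection{Proof of Theorem \ref{Th1}}

For $\ell\geq M$ the program is feasible, and
$$
\|\widehat f_N-f\|_1=(J_P^*-C_f)+2\int_\T(f-\widehat f_N)_+ .
$$
Lemma~\ref{lemUB} controls the first term. Since $1/a>\beta/(a\beta+d)$, the bound of Lemma~\ref{lemLB} is $o(\psi_N)$. When that bound fails, the integral is still at most $M+\ell^2$. Hence the second term is $o(\psi_N)$ in expectation, uniformly in $P$. It is also $o(\psi_N)$ almost surely, by the Borel--Cantelli lemma. \QED

\subsection{Proof of Theorem \ref{Th2}}\label{subTh2}

By (\ref{nondeg}), for every small enough $\eps\in(0,1/2)$ the level $y_0\triangleq(1-\eps)/(ca)$ lies in $(1/M,M)$. Both constructions perturb the measure with density $ca$ on $\T\times[0,y_0]$, whose mass is $1-\eps$. Put $\bar N=N/(1-2\eps)$.

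Two elementary facts serve to check A2. First, $ca\geq cat^{a-1}$ for $0<t\leq1$. Second, for $a'>a$ and all small enough $s\geq0$,
\begin{equation}\label{convex}
s^{a'}+a(t-s)\geq t^{a'},\qquad s\leq t\leq1/M .
\end{equation}
Indeed, this holds at both endpoints, since $a/M>M^{-a'}$, and the right side is convex in $t$.

\begin{lemma}\label{lemred}
For each $N$, let $\nu_0,\nu_1$ be random measures whose total masses tend to $1-\eps$ uniformly. Suppose that $\nu_0$ satisfies A1 and A2 with parameter $\theta$ and frontier $f_0$. Suppose that $\nu_1$ satisfies them with exponent $a'$ and a nonrandom constant frontier $f_1$. Let $\Pi_j$ be the law of a point process which, given $\nu_j$, is Poisson with intensity $\bar N\nu_j$. If $\|\Pi_0-\Pi_1\|_{TV}\to0$ and $\Pr\{\int_\T f_0\leq f_1-\delta_N\}\to1$, where $\delta_N>0$, then
$$
\inf_{\check f_N}\big\{\cR_N(\check f_N,\cP(\theta))+\cR_N(\check f_N,\cP_0(a'))\big\}\geq(1-o(1))\,\delta_N .
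$$
\end{lemma}

\noindent\textbf{Proof.}
For large $N$ the masses are at most $1$, so the normalized measures belong to $\cP(\theta)$ and $\cP_0(a')$. With probability tending to one, the process has at least $N$ points. In that case, draw $N$ of them at random without replacement. Given $\nu_j$ and the number of points, they form an independent sample from the normalized measure.

Let $F=\int_\T\check f_N$ be computed from this sample, with $F=0$ if there are fewer than $N$ points. Put $G=\min\{(f_1-F)_+,\delta_N\}$. Then $G\leq|F-f_1|$. Also, $\delta_N-G\leq|F-\int f_0|$ whenever $\int f_0\leq f_1-\delta_N$. Hence the sum of the two risks is at least $E_1G+\delta_N-E_0G-o(\delta_N)$. Since $0\leq G\leq\delta_N$ and $\|\Pi_0-\Pi_1\|_{TV}\to0$, we have $E_1G-E_0G=o(\delta_N)$. All the error terms are uniform in $\check f_N$. \QED

\noindent\textbf{Proof of (i).}
The classes $\cP_0(a')$ increase with $a'$, so $\Delta$ is nondecreasing. If $a'<a+d/\beta$, choose $\beta'$ with $a'+d/\beta'<a+d/\beta$. Theorem~\ref{Th1} then gives $\cR_N(\widehat f_N,\cP_0(a'))=o(\psi_N(\theta))$, and so $\Delta(a')\leq1$. It remains to find, for each $\tau\in(0,1)$, an $a'<a+d/\beta$ with $\Delta(a')\geq\tau$.

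\medskip\noindent
1. \emph{Parameters.} Take $\varphi\leq1$ nearly optimal in (\ref{kappa}) and $\eps$ small, so that
$$
\frac{\tau^{a+d/\beta}\int\varphi^a}{(1-2\eps)\,\kappa}=1-4u\qquad\mbox{for some } u\in(0,1/4).
$$
Put
$$
\delta=\tau\psi_N,\qquad h=(\delta/L)^{1/\beta},\qquad H=h^{-d},
$$
$$
\gamma=a+d/\beta_1,\qquad\sigma=u/(2\gamma),\qquad a'=a+(1-\sigma)d/\beta .
$$
By (\ref{balance}),
\begin{equation}\label{Tmu}
T\triangleq\bar Nc\,\delta^ah^d\int\varphi^a\sim(1-4u)\log H,\qquad\mu\triangleq\bar Nc\,\delta^{a'}=H^{\sigma+o(1)}.
\end{equation}

\noindent
2. \emph{The two measures.} Divide $\T$ into $K=\lfloor h^{u-1}\rfloor^d\sim H^{1-u}$ equal cubes $Q$. Fix $R$ such that $\varphi$ is supported in $[-R/2,R/2]^d$ and $R^{\beta-r}\geq2\sup\|\nabla^r\varphi\|$. Let $Q^-$ and $Q^{--}$ consist of the points of $Q$ at distance at least $Rh$ and $2Rh$, respectively, from its boundary.

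Independently in each $Q$, with probability $p=H^{-u}$, place a spike $\delta\varphi((x-z)/h)$ whose centre $z$ is uniform in $Q^-$. Let $f_0$ be $y_0$ plus the sum of the spikes. Each spike has seminorm at most $L$, and distinct supports are at least $Rh$ apart. By the choice of $R$, this gives $[f_0]_\beta\leq L$. Moreover,
$$
f_0\leq f_1\triangleq y_0+\delta,\qquad\int_\T f_0\leq y_0+K\delta h^d\int\varphi=y_0+o(\delta).
$$

Let $\nu_0$ have density $ca$ for $0\leq y\leq y_0$ and $ca(f_0(x)-y)^{a-1}$ for $y_0<y<f_0(x)$. It satisfies A1 and A2 with parameter $\theta$, and it is uniform when $a=1$. Under the intensity $\bar N\nu_0$, each spike holds $T$ points on average.

Let $\nu_1=\nu_0+\nu'$, where the layer $\nu'$ has density $ca'(f_1-y)^{a'-1}$ on $\T\times(y_0,f_1)$. By (\ref{convex}), $\nu_1$ satisfies A2 with exponent $a'$ and frontier $f_1$. The layer holds $\mu$ points on average. In view of Lemma~\ref{lemred}, it suffices to prove that $\|\Pi_0-\Pi_1\|_{TV}\to0$.

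\medskip\noindent
3. \emph{Reduction to one cube.} The points below $y_0$ have the same law in both processes and are independent of the others, so we ignore them. Next, delete the part of the layer where $x\notin\bigcup Q^{--}$ or $y>f_1-\delta/\mu^2$. Its mean number of points is at most $C\mu H^{-u/d}+\mu^{1-2a'}$. This tends to zero since $\sigma<u/d$, so the deletion changes $\Pi_1$ by $o(1)$.

The configurations above different cubes are independent and, up to translation, identically distributed. Let $\pi_0$ and $\pi_1$ be their laws above one cube $Q$. Let $\omega$ be the remaining intensity of the layer there. Then
$$
\omega\leq a'\mu/\delta,\qquad\eta\triangleq\int\omega\leq\mu/K .
$$

Write $\mathbf e$ for the unit mass at the empty configuration, and regard $\omega$ as a measure on one-point configurations. The Poisson law with intensity $\omega$ is $\mathbf e+(\omega-\eta\mathbf e)+O(\eta^2)$ in total variation. The law $\pi_1$ is its convolution with $\pi_0$ under superposition, and $\pi_0=\mathbf e+O(p)$. Hence
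\begin{equation}\label{approx}
\|\pi_1-\pi'\|_{TV}=O(\eta^2+p\eta),\qquad\mbox{where }\ \pi'\triangleq\pi_0+\omega-\eta\mathbf e .
\end{equation}
For large $N$, $\pi'$ is a probability measure, because $\pi_0(\emptyset)\geq1-p$. Summed over the $K$ cubes, the error in (\ref{approx}) is $O(\mu^2/K+p\mu)=o(1)$.

\medskip\noindent
4. \emph{Isolated points.} On one-point configurations, $\pi_0$ has density
$$
j(x,y)=\frac{p\,e^{-T}}{|Q^-|}\int_{Q^-}\bar Nca\,\Big(y_0+\delta\varphi\Big(\frac{x-z}h\Big)-y\Big)_+^{a-1}dz,
$$
where $t_+^0$ means $\mathbf 1\{t>0\}$. Where $\omega>0$, we have $x\in Q^{--}$ and $s\triangleq(f_1-y)/\delta\in[\mu^{-2},1)$. At such points,
$$
j(x,y)=\frac{p\,e^{-T}}{|Q^-|}\,\bar Nca\,\delta^{a-1}h^d\int(\varphi-1+s)_+^{a-1}\ \geq\ \frac{p\,e^{-T}K\,s^{\gamma-1}}{C\delta}.
$$
Here we used $\bar N\delta^ah^d\to\infty$ and the fact that $\varphi\geq1-s/2$ on a ball of radius $s^{1/\beta_1}/C$. It follows that $\omega/j\leq C\mu^{2\gamma-1}e^T/(pK)$. By (\ref{Tmu}),
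$$
K\chi^2(\pi',\pi_0)=K\Big(\frac{\eta^2}{\pi_0(\emptyset)}+\int\frac{\omega^2}{j}\Big)\leq\frac{2\mu^2}{K}+\frac{C\mu^{2\gamma}e^T}{pK}=o(1)+H^{-u+o(1)} .
$$
The $\chi^2$ divergence between the $K$-fold products of $\pi'$ and $\pi_0$ is at most $\exp(K\chi^2(\pi',\pi_0))-1$, which tends to zero. Together with step~3, this gives $\|\Pi_0-\Pi_1\|_{TV}\to0$. Thus $\Delta(a')\geq\tau$. When $a=1$, only uniform laws from $\cP(\theta)$ were used. \QED

\noindent\textbf{Proof of (ii).}
1. \emph{The measures.} Fix $a'>a$, a small $\eps$, and a nonzero smooth function $\varphi$ supported in $(0,1)^d$ with $0\leq\varphi\leq1$. Let $h=1/\lceil1/(\tau h_N)\rceil$, where $\tau>0$ is chosen in step~3. Divide $\T$ into $K=h^{-d}$ cubes, and let $\varphi_j$ be the rescaled copy of $\varphi$ in cube $j$. Put $\delta=c_1Lh^\beta$. The constant $c_1>0$, which depends only on $\varphi$ and $\beta$, is chosen so that every sum of distinct functions $\delta\varphi_j$ has seminorm at most $L$. Note that $\delta\sim c_1\tau^\beta\psi_N$.

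Given $u_1,\dots,u_K\in[0,2]$, consider the measure with density $u_jca\delta^{a-1}$ on
$$
A_j=\{(x,y):\ y_0-\delta\varphi_j(x)<y\leq y_0\},
$$
and density $ca$ on the rest of $\T\times[0,y_0]$. If all $u_j\in\{0\}\cup[1,2]$, it satisfies A1 and A2 with parameter $\theta$ and frontier $f_0=y_0-\delta\sum_{j:u_j=0}\varphi_j$. If all $u_j\geq\eta\triangleq(a'/a)\delta^{a'-a}$, then by (\ref{convex}) it satisfies them with exponent $a'$ and frontier $f_1=y_0$.

\medskip\noindent
2. \emph{Matching moments.} Let $q=\lfloor\frac13\log(1/\eta)\rfloor$. Then $q\sim c_2\log N$, where $c_2>0$ does not depend on $\tau$. Take the nodes $x_0=0$ and $x_i=1+i/q$, $1\leq i\leq q$. Let $l_i$ be the value at $\eta$ of the $i$-th Lagrange polynomial. Then $\eta^s=\sum_il_ix_i^s$ for $0\leq s\leq q$, and
$$
\sum_{i=1}^q|l_i|\leq\sum_{i=1}^q\frac{\eta\,(2q)^{q-1}}{(i-1)!\,(q-i)!}=\frac{\eta\,(4q)^{q-1}}{(q-1)!}\leq\eta\,(4e)^q\to0 .
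$$
In particular, $l_0\to1$.

Let $\mu_0$ give mass $l_0$ to $0$ and mass $(l_i)_+$ to $x_i$, $i\geq1$. Let $\mu_1$ give mass $1$ to $\eta$ and mass $(l_i)_-$ to $x_i$, $i\geq1$. These measures have equal moments of orders $0,\dots,q$. Normalize them, and define $\nu_0$ and $\nu_1$ by drawing the $u_j$ independently from $\mu_0$ and $\mu_1$ respectively. Since $\mu_0\{0\}\to1$, we have $\int f_0\leq y_0-\frac12\delta\int\varphi$ with probability tending to one.

\medskip\noindent
3. \emph{Total variation.} Given the numbers of points in the sets $A_j$, the two processes have the same law. These numbers are independent mixtures of Poisson laws with means $u_jT$, where
$$
T=\bar Nca\,\delta^ah^d\int\varphi\sim c_3\,\tau^{a\beta+d}\log N
$$
and $c_3$ does not depend on $\tau$. Expand $e^{-uT}(uT)^i/i!$ in powers of $u$. The terms of degree at most $q$ have the same mean under $\mu_0$ and $\mu_1$. Therefore
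$$
\|\Pi_0-\Pi_1\|_{TV}\leq K\sum_{i+i'>q}\frac{(2T)^{i+i'}}{i!\,i'!}=K\sum_{s>q}\frac{(4T)^s}{s!}\leq K\sum_{s>q}\Big(\frac{4eT}{q}\Big)^s .
$$
Choose $\tau$ so that $4eT/q\leq\min\{1/2,e^{-2/c_2}\}$ for large $N$. The last sum is then at most $N^{-2+o(1)}$, while $K\leq N$. Lemma~\ref{lemred} gives $\Delta(a')\geq\frac12c_1\tau^\beta\int\varphi>0$. \QED

\noindent\textbf{Proof of Corollary~\ref{Cor}.}
By Theorem~\ref{Th2}(i), there is $a'\in(a,a+d/\beta)$ such that $\Delta(a')$ exceeds the lower limit in (\ref{better}). Along a subsequence, $\cR_N(\check f_N,\cP_0(a'))$ is then at least a positive multiple of $\psi_N(\theta)$. Choose $\beta'$ with $a'+d/\beta'<a+d/\beta$. Then $\cP_0(a')\subset\cP(\theta')$, and $\psi_N(\theta)/\psi_N(\theta')$ grows at least like a positive power of $N$. This proves the polynomial loss.

If the lower limit is zero, Theorem~\ref{Th2}(ii) allows $a'$ to be arbitrarily close to $a$, and hence $\beta'$ to be arbitrarily close to $\beta$.

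By Theorem~\ref{Th1}, $\widehat f_N$ suffers no polynomial loss, so it cannot satisfy (\ref{better}). Together with the upper bound of Theorem~\ref{Th1}, this gives $\cR_N(\widehat f_N,\cP(\theta))\sim\psi_N(\theta)$. \QED

\begin{thebibliography}{99}

\bibitem{BGIN} Bouchard, G., Girard, S., Iouditski, A. and Nazin, A. (2004). Nonparametric frontier estimation by linear programming. {\it Automation and Remote Control}, {\bf 65}, 58--64.

\bibitem{Don} Donoho, D.L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. {\it Probability Theory and Related Fields}, {\bf 99}, 145--170.

\bibitem{FGM} Fan, J., Ge, J. and Mukherjee, D. (2023). UTOPIA: universally trainable optimal prediction intervals aggregation. arXiv:2306.16549.

\bibitem{Geffroy} Geffroy, J. (1964). Sur un probl\`eme d'estimation g\'eom\'etrique. {\it Publications de l'Institut de Statistique de l'Universit\'e de Paris}, {\bf 13}, 191--210.

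\bibitem{GIN} Girard, S., Iouditski, A. and Nazin, A. (2005). $L_1$-optimal nonparametric frontier estimation via linear programming. {\it Automation and Remote Control}, {\bf 66}, 2000--2018.

\bibitem{GJ} Girard, S. and Jacob, P. (2004). Extreme values and kernel estimates of point processes boundaries. {\it ESAIM: Probability and Statistics}, {\bf 8}, 150--168.

\bibitem{HPS} Hall, P., Park, B.U. and Stern, S.E. (1998). On polynomial estimators of frontiers and boundaries. {\it Journal of Multivariate Analysis}, {\bf 66}, 71--98.

\bibitem{HPT} H\"ardle, W., Park, B.U. and Tsybakov, A.B. (1995). Estimation of non-sharp support boundaries. {\it Journal of Multivariate Analysis}, {\bf 55}, 205--218.

\bibitem{JMR} Jirak, M., Meister, A. and Rei{\ss}, M. (2014). Adaptive function estimation in nonparametric regression with one-sided errors. {\it Annals of Statistics}, {\bf 42}, 1970--2002.

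\bibitem{Kor} Korostelev, A.P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. {\it Theory of Probability and its Applications}, {\bf 38}, 737--743.

\bibitem{KST} Korostelev, A.P., Simar, L. and Tsybakov, A.B. (1995). Efficient estimation of monotone boundaries. {\it Annals of Statistics}, {\bf 23}, 476--489.

\bibitem{KT} Korostelev, A.P. and Tsybakov, A.B. (1993). {\it Minimax Theory of Image Reconstruction}. Lecture Notes in Statistics 82, Springer.

\bibitem{LS} Lepski, O.V. and Spokoiny, V.G. (1997). Optimal pointwise adaptive methods in nonparametric estimation. {\it Annals of Statistics}, {\bf 25}, 2512--2546.

\bibitem{NG} Nazin, A.V. and Girard, S. (2014). $L_1$-optimal linear programming estimator for periodic frontier functions with H\"older continuous derivative. arXiv:1409.6230.

\bibitem{PR} Patschkowski, T. and Rohde, A. (2016). Adaptation to lowest density regions with application to support recovery. {\it Annals of Statistics}, {\bf 44}, 255--287.

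\bibitem{Rock} Rockafellar, R.T. (1970). {\it Convex Analysis}. Princeton University Press.

\bibitem{STM} Selk, L., Tillier, C. and Marigliano, O. (2020). Multivariate boundary regression models. arXiv:2004.09881.

\bibitem{SSN} Singh, A., Scott, C. and Nowak, R. (2009). Adaptive Hausdorff estimation of density level sets. {\it Annals of Statistics}, {\bf 37}, 2760--2782.

\bibitem{WY} Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. {\it Annals of Statistics}, {\bf 47}, 857--883.

\end{thebibliography}

\end{document}
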